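# The Limits of Reducing Credal Classifiers with Missing Values to Bayesian Network Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt, De Bock and Renooij used sensitivity functions to reduce inference in certain credal networks to inference in a single Bayesian network. Their reduction requires binary hypothesis variables with only observed parents, and full evidence. We keep the first requirement and determine how far the second can be relaxed in binary networks. With one missing value, the lower and the upper probability of a joint hypothesis behave differently. The lower probability becomes $\mathrm{NP}^{\mathrm{PP}}$-hard. The upper probability can still be computed exactly with polynomially many Bayesian network inferences, because the remaining parameters obey a skewed form of supermodularity. With two missing values this is impossible as well, unless P = NP. If $d$ values are missing and the corresponding variables have precise distributions, the upper probability can be approximated within a factor $1-\varepsilon$ using $(2^d/\varepsilon)^{O(2^d)}$ times polynomially many inferences. Under the Exponential Time Hypothesis, this exponent is optimal up to a factor $O(\sqrt d)$.

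## 1 INTRODUCTION

A credal network describes a set of Bayesian networks by giving a set of candidates, called a credal set, for each local distribution. Inference then means finding the smallest and largest value of a probability $\Pr(\mathbf h\mid\mathbf e)$. This problem is $\mathrm{NP}^{\mathrm{PP}}$-complete in general [5], as is the related problem of parameter tuning [12], and it is NP-hard even in trees [15]. There is an exact polynomial-time algorithm for binary polytrees with one hypothesis variable [7], and an approximation scheme for bounded treewidth and bounded numbers of values [16].

Bolt, De Bock and Renooij [1] took an approach that does not depend on treewidth. They identified parameters whose qualitative effect on $\Pr(\mathbf h\mid\mathbf e)$ follows from the graph alone, so that their credal sets can be replaced by single distributions in advance. The categorisation was later extended in [2]. The approach is most successful for classifiers. If the hypothesis variables are binary and have only observed parents, and all other variables are observed, then every credal set is replaced and a single Bayesian network remains.

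In practice some values will be missing. One might expect each missing binary value to cost a constant factor, as conditioning on a variable does in a Bayesian network. However, a single unobserved variable leaves the parameters of all its observed children partly uncategorised. The reductions in [15] do not settle the resulting complexity, since they use a growing number of unobserved variables.

In this paper we determine when polynomially many Bayesian network inferences suffice. Table 1 gives the answer, which is different for the two bounds.

**Table 1:** Exact inference in binary credal networks whose hypothesis variables have only observed parents.

| unobserved variables | lower probability | upper probability |
|---|---|---|
| none | one Bayesian network [1] | one Bayesian network [1] |
| one | $\mathrm{NP}^{\mathrm{PP}}$-hard, and NP-hard in polytrees (Theorem 3) | polynomially many inferences (Theorem 1) |
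| two or more | as for one | NP-hard, even where inference is easy (Theorem 4) |

For the positive entry we study the sign of the *interaction* between two parameters, where [1] studies the sign of the effect of one. We also show that approximating the upper probability, for $d$ unobserved binary variables with precise distributions, takes an exponent of order at most $2^d$ (Theorem 2). Under the Exponential Time Hypothesis (ETH), this exponent cannot be lowered to $o(2^d/\sqrt d)$ (Theorem 5).

Section 2 fixes notation. Section 3 establishes the interaction property and derives the two algorithms. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 NOTATION

We follow the notation of [1]. The variables are partitioned into hypothesis variables $\mathbf H$, evidence variables $\mathbf E$ and remaining variables $\mathbf R$. Only the last are called *unobserved*. Lowercase letters denote value assignments, $\boldsymbol\pi$ is an assignment to the parents of a variable, and $\sim$ means that two assignments agree on their shared variables.

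A credal network has a separate credal set $\mathcal M(V\mid\boldsymbol\pi)$ for each variable $V$ and each $\boldsymbol\pi$. Every such set is listed by its rational extreme points, and $n$ is the total input length. Choosing one distribution from each set gives a Bayesian network. The set of these networks is $\mathbb B$, and we assume $\Pr(\mathbf e)>0$ throughout $\mathbb B$. The minimum and maximum of $\Pr(\mathbf h\mid\mathbf e)$ over $\mathbb B$ are written $\underline{\Pr}(\mathbf h\mid\mathbf e)$ and $\overline{\Pr}(\mathbf h\mid\mathbf e)$. Both are attained by a choice of extreme points [7].

We call a network a *classifier* if every hypothesis variable is binary and has all its parents in $\mathbf E$. The number of hypothesis variables is unrestricted.

An *inference* is the exact computation of the probability of a partial assignment in a Bayesian network on the given graph. In running times, an inference counts as one step. We write $K$ for the number of joint values of $\mathbf R$. We write $\kappa$ for the number of ways to choose extreme points in all the sets $\mathcal M(R\mid\boldsymbol\pi)$ with $R\in\mathbf R$ and $\boldsymbol\pi\sim\mathbf e$. Finally, $[m]=\{1,\dots,m\}$, and $T+i$ stands for $T\cup\{i\}$.

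## 3 SENSITIVITY PROPERTIES OF THE UNCATEGORISED PARAMETERS

We first describe what the preprocessing of [1] leaves of a classifier. We then establish how the remaining parameters interact, and use this to compute upper probabilities.

### 3.1 Preprocessing preliminaries

By Propositions 4–6 of [1], for either bound, a credal set $\mathcal M(V\mid\boldsymbol\pi)$ of a classifier can be replaced by an explicitly given extreme point in each of the following cases:

- $\boldsymbol\pi\nsim\mathbf e$;
- $V\in\mathbf H$;
- $V\in\mathbf E$ and $\boldsymbol\pi\nsim\mathbf h$;
- $V\in\mathbf E$ and $V$ has no parent in $\mathbf R$.

Two kinds of credal set remain. The first are those of the unobserved variables. The second belong to evidence variables with an unobserved parent, and have $\boldsymbol\pi\sim\mathbf{he}$. In a set of the second kind only the parameter $x_i=\Pr(v_i\mid\boldsymbol\pi_i)$ with $v_i\sim\mathbf e$ matters. It ranges over an interval $[l_i,u_i]$, and we call it *open* if $l_i<u_i$. The open parameters fall in one of the two blank cells of Table 1 in [1].

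For each assignment $\mathbf r$, let $P_{\mathbf r}=\{i:\boldsymbol\pi_i\sim\mathbf r\}$. The term $\Pr(\mathbf h^*\mathbf{re})$ has $x_i$ as a factor exactly when $\boldsymbol\pi_i\sim\mathbf h^*\mathbf r$. This gives the property on which our algorithms rest:

> (P) The open parameters that occur in $\Pr(\mathbf h^*\mathbf{re})$ form a subset of $P_{\mathbf r}$. For $\mathbf h^*=\mathbf h$ they form all of $P_{\mathbf r}$.

We may assume that every $l_i$ is positive. To see this, let $D$ be the product of all denominators in the input. At extreme points, $\Pr(\mathbf{he})$ and $\Pr(\mathbf e)$ are multiples of $1/D$. Hence distinct values of their ratio differ by at least $1/D^2$, and nonzero values are at least $1/D$.

Given $0<\varepsilon\le1$, raise each zero $l_i$ to $\eta=\varepsilon/(4nD^3)$. Both probabilities are affine in each $x_i$, with slope in $[0,1]$. At any choice of endpoints they therefore increase by at most $n\eta$, and their ratio changes by at most $n\eta D=\varepsilon/(4D^2)$. So a choice of endpoints that is optimal after the change was optimal before it, and the upper probability retains at least a fraction $1-\varepsilon/4$ of its value.

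### 3.2 Guaranteed interactions of parameter changes

The interactions between open parameters have no fixed sign in the usual sense. They do have one after a rescaling.

**Definition 1 (Skew supermodularity)** *Let $[m]$ be partitioned into blocks, and let $\rho_1,\dots,\rho_m$ be positive rationals. For $i<j$, put $\rho_{ij}=\rho_i$ if $i$ and $j$ share a block, and $\rho_{ij}=1$ otherwise. A function $F$ on the subsets of $[m]$ is* skew supermodular *if, for all $T$ and all $i<j$ outside $T$,*

$$F(T+i+j)-F(T+i)\;\ge\;\rho_{ij}\,\bigl(F(T+j)-F(T)\bigr).\tag{1}$$

Suppose that a preprocessed classifier has one unobserved variable $R$, with values $r$ and $\bar r$. Exactly one of its credal sets has $\boldsymbol\pi\sim\mathbf{he}$. Fix a distribution in that set. Every remaining choice is between the two ends of an interval. We number these choices $1,\dots,m$ and encode a joint choice by a set $T\subseteq[m]$, as follows.

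- The open parameters in $P_r$ form one block. Here $i\in T$ means that $x_i=u_i$, and $\rho_i=u_i/l_i>1$.
- The open parameters in $P_{\bar r}$ form a second block. Here $i\in T$ means that $x_i=l_i$, and $\rho_i=l_i/u_i<1$.
- Each remaining credal set $\mathcal M(R\mid\boldsymbol\pi)$ forms a block by itself. Here $i\in T$ means that $\Pr(r\mid\boldsymbol\pi)$ is minimal, and $\rho_i=1$.

Our first proposition holds for every numerical specification of the network.

**Proposition 1** *Consider a classifier with one unobserved binary variable, encoded as above. For every $\mu\ge0$, the function $F_\mu(T)=\Pr(\mathbf{he})-\mu\Pr(\mathbf e)$ is skew supermodular.*

**Proof.** Fix $T$ and $i<j$ outside $T$. Call the left side of (1) minus the right side the *defect* of a function. The defect is linear in the function. It therefore suffices to show that every term $\Pr(\mathbf h^*r^*\mathbf e)$ has defect at most $0$, with equality if $\mathbf h^*=\mathbf h$.

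A choice $k$ controls at most one factor of the term. Let this factor be $a_k$ if $k\notin T$ and $b_k$ if $k\in T$. If there is no such factor, we call $k$ *absent* and put $a_k=b_k=1$. The defect of the term is

$$C\,(b_i-\rho_{ij}a_i)(b_j-a_j),$$

where $C\ge0$ is the product of the other factors. It vanishes if $j$ is absent, so suppose that $j$ is present.

First let $i$ and $j$ share a block. If $i$ is present, then $b_i=\rho_ia_i$ and the defect is $0$. By (P), this is always the case when $\mathbf h^*=\mathbf h$. If $i$ is absent, the defect is $Ca_j(1-\rho_i)(\rho_j-1)$. This is at most $0$, because $\rho_i$ and $\rho_j$ lie on the same side of $1$.

Now let $i$ and $j$ lie in different blocks. The defect is $C(b_i-a_i)(b_j-a_j)$, which vanishes unless both are present. A term contains only one parameter of $R$, and it never contains parameters from both $P_r$ and $P_{\bar r}$. So one choice concerns an open parameter and the other a set $\mathcal M(R\mid\boldsymbol\pi)$ with $\boldsymbol\pi\nsim\mathbf h$. In particular $\mathbf h^*\ne\mathbf h$.

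If $r^*=r$, adding these choices to $T$ raises the open parameter and lowers the parameter of $R$. If $r^*=\bar r$, the reverse happens. In both cases the defect is at most $0$. □

Ordinary supermodular functions can be maximised through their Lovász extension to the unit cube [14]. We next carry this idea over to Definition 1, using a deformed cube of the kind introduced by Klee and Minty [11].

**Proposition 2** *Consider a rational-valued skew supermodular function $F$, given by its blocks, the numbers $\rho_i$ and an evaluation oracle. A maximiser of $F$ can be found in time polynomial in $m$ and in a bound on the encoding lengths of the $\rho_i$ and of the values of $F$.*

**Proof.** Put $p_j(T)=\prod_{i\in T,\,i<j}\rho_{ij}$. Define $\phi(T)\in\mathbb R^m$ by $\phi_j(T)=p_j(T)$ for $j\in T$, and $\phi_j(T)=0$ otherwise. Telescoping within the block of $j$ gives

$$p_j(T)=1+\sum_{i<j}(\rho_{ij}-1)\,\phi_i(T).\tag{2}$$

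Let $i<j$ lie outside $T$. Adding $j$ affects only the coordinates $k\ge j$ in the block of $j$, and adding $i$ multiplies each of these by $\rho_{ij}$. Hence

$$\phi(T+i+j)-\phi(T+i)=\rho_{ij}\bigl(\phi(T+j)-\phi(T)\bigr).\tag{3}$$

*A triangulation.* Consider the convex polyhedron

$$Q=\Bigl\{y\in\mathbb R^m:\ 0\le y_j\le1+\sum_{i<j}(\rho_{ij}-1)y_i\ \text{ for all }j\Bigr\}.$$

For $\tau\in[0,1]^m$, let $T_s=\{j:\tau_j\ge s\}$ and $\Phi(\tau)=\int_0^1\phi(T_s)\,ds$. Then

$$\Phi_j(\tau)=\int_0^{\tau_j}p_j(T_s)\,ds.\tag{4}$$

The integrand is positive and depends only on $s$ and $\tau_1,\dots,\tau_{j-1}$. By (2), as $\tau_j$ runs from $0$ to $1$, the value $\Phi_j$ increases strictly from $0$ to $1+\sum_{i<j}(\rho_{ij}-1)\Phi_i$. By induction on $j$, the map $\Phi$ is a continuous bijection from $[0,1]^m$ onto $Q$, and hence a homeomorphism.

A permutation $\sigma$ defines a chain of sets $C_k=\{\sigma(1),\dots,\sigma(k)\}$, for $0\le k\le m$. On the simplex $\tau_{\sigma(1)}\ge\dots\ge\tau_{\sigma(m)}$ the map $\Phi$ is affine. Its image is the full-dimensional simplex $\Delta_\sigma$ with vertices $\phi(C_0),\dots,\phi(C_m)$. The simplices $\Delta_\sigma$ therefore triangulate $Q$.

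Let $\ell_\sigma$ be the affine function with $\ell_\sigma(\phi(C_k))=F(C_k)$ for all $k$. Let $\hat F$ be the continuous function on $Q$ that equals $\ell_\sigma$ on $\Delta_\sigma$. Then $\max\hat F=\max F$.

*Concavity.* If two of the simplices share a facet, their chains differ in one set. Both contain some $T$ and $T+i+j$, with $i<j$. One passes through $T+i$ and the other through $T+j$. Let $\ell$ be the affine function of the first. By (3) and (1),

$$\rho_{ij}\bigl(\ell(\phi(T+j))-F(T)\bigr)=F(T+i+j)-F(T+i)\ge\rho_{ij}\bigl(F(T+j)-F(T)\bigr).$$

So $\ell\ge\hat F$ on the second simplex, with equality on the common facet. The slope of $\hat F$ along a line thus cannot increase where the line crosses this facet. It follows that $\hat F$ is concave on every segment in the interior of $Q$ that avoids the faces of codimension two. Such segments are dense, so $\hat F$ is concave on $Q$. In particular, $\hat F=\min_\sigma\ell_\sigma$ on $Q$.

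*Optimisation.* We must maximise $z$ over $\{(y,z):y\in Q,\ z\le\ell_\sigma(y)\text{ for all }\sigma\}$. Each defining inequality has polynomial encoding length. Over such a polyhedron, exact linear optimisation reduces in polynomial time to exact separation [9, Theorem 6.4.9].

To separate a rational point $(y,z)$, first check the inequalities of $Q$. If they hold, compute $\tau=\Phi^{-1}(y)$ one coordinate at a time from the piecewise linear equation (4). The numbers keep polynomial length, because each prefix of $\tau$ solves a nonsingular linear system whose coefficients are differences of values of $\phi$. Sorting $\tau$ gives a permutation $\sigma$ with $y\in\Delta_\sigma$, and $m+1$ evaluations of $F$ give $\ell_\sigma$. The point is feasible exactly when $z\le\ell_\sigma(y)$.

Finally, for an optimal $y$, the best set in the corresponding chain maximises $F$. □

### 3.3 Computing upper probabilities

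Together, the two propositions extend the reduction of [1] to one missing value.

**Theorem 1** *Consider a classifier with one unobserved variable $R$. If $R$ is binary, then $\overline{\Pr}(\mathbf h\mid\mathbf e)$ can be computed exactly in $\mathrm{poly}(n)$ steps, counting each inference as one step. If $R$ has any number of values, $\kappa\cdot\mathrm{poly}(n)$ steps suffice.*

**Proof.** Let $R$ be binary. Preprocess the network as in Section 3.1, with $\varepsilon=1$. Then try each of the at most two extreme points of the set $\mathcal M(R\mid\boldsymbol\pi)$ with $\boldsymbol\pi\sim\mathbf{he}$.

A set $T$ gives $\Pr(\mathbf h\mid\mathbf e)\ge\mu$ exactly when $F_\mu(T)\ge0$, and evaluating $F_\mu$ takes two inferences. By Propositions 1 and 2, we can find such a set or establish that none exists. Distinct values of $\Pr(\mathbf h\mid\mathbf e)$ at choices of endpoints differ by at least $2^{-\mathrm{poly}(n)}$. Polynomially many bisection steps on $\mu$ therefore yield an optimal $T$. We evaluate it with the original endpoints.

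For general $R$, enumerate the $\kappa$ choices for its credal sets. Make each $P_r$ a block, with $i\in T$ meaning $x_i=u_i$ and with $\rho_i=u_i/l_i$. No term contains parameters from two blocks, so the proof of Proposition 1 applies again. □

With more unobserved variables, the sets $P_{\mathbf r}$ may overlap. Property (P) then still gives an approximation scheme. Its proof combines the logarithmic change of variables of geometric programming [3] with the usual variational bound on a log-probability [17].

**Theorem 2** *Consider a classifier and a rational $0<\varepsilon\le1$. A network in $\mathbb B$ with $\Pr(\mathbf h\mid\mathbf e)\ge(1-\varepsilon)\overline{\Pr}(\mathbf h\mid\mathbf e)$ can be found in $\kappa\,(2K/\varepsilon)^{O(K)}\,\mathrm{poly}(n)$ steps, counting each inference as one step.*

**Proof.** Preprocess the network and enumerate the $\kappa$ choices for the unobserved variables. For each choice put $\theta_i=\ln x_i$, so that $\theta$ ranges over a box. By (P),

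$$\Pr(\mathbf{hre})=a_{\mathbf r}\exp\sum_{i\in P_{\mathbf r}}\theta_i$$

for constants $a_{\mathbf r}\ge0$. If they all vanish, the choice has value $0$. Otherwise, for a distribution $q$ on $\{\mathbf r:a_{\mathbf r}>0\}$, define

$$J_q(\theta)=\sum_{\mathbf r}q_{\mathbf r}\ln\frac{\Pr(\mathbf{hre})}{q_{\mathbf r}}-\ln\Pr(\mathbf e)=\ln\Pr(\mathbf h\mid\mathbf e)-\sum_{\mathbf r}q_{\mathbf r}\ln\frac{q_{\mathbf r}}{\Pr(\mathbf r\mid\mathbf{he})}.$$

The first expression is an affine function minus the logarithm of a sum of exponentials, so $J_q$ is concave. The second shows that $J_q\le\ln\Pr(\mathbf h\mid\mathbf e)$.

Let $\theta^*$ maximise $\Pr(\mathbf h\mid\mathbf e)$, and let $q^*$ be the distribution $\Pr(\mathbf R\mid\mathbf{he})$ at $\theta^*$. Put $N=\lceil4K^2/\varepsilon\rceil$. Round all entries of $q^*$ except a largest one down to multiples of $1/N$, and add the removed mass to that largest entry. The result satisfies $q_{\mathbf r}/q^*_{\mathbf r}\le1+K^2/N$ for all $\mathbf r$. Hence $J_q(\theta^*)$ is within $\varepsilon/4$ of the logarithm of the optimum.

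We therefore maximise $J_q$ for each of the at most $(N+1)^K$ distributions on this grid. Its partial derivatives are $q(\{\mathbf r:i\in P_{\mathbf r}\})-\Pr(\boldsymbol\pi_i\mid\mathbf e)$. They lie in $[-1,1]$ and are given by inferences.

For a concave function with gradient norm at most $L$, on a box of diameter $\Delta$, projected gradient ascent reaches accuracy $\gamma$ in $O(L^2\Delta^2/\gamma^2)$ steps [18]. Here $L$ and $\Delta$ are polynomial in $n$ and $\log(1/\varepsilon)$. Working with polynomially many bits, we obtain a rational feasible $x$ at which $J_q$ is within $\varepsilon/2$ of its maximum. The best network found thus achieves at least a fraction $e^{-3\varepsilon/4}(1-\varepsilon/4)\ge1-\varepsilon$ of the upper probability. □

Neither theorem restricts the treewidth. Where inference itself takes polynomial time, as in polytrees, Theorem 1 gives an ordinary polynomial-time algorithm for one missing binary value.

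## 4 LOWER BOUNDS FOR CREDAL CLASSIFIERS

We now show where these algorithms must stop. In this section all variables are binary, and all roots have precise uniform distributions. Evidence variables are leaves. The *likelihood* of such a variable is the probability of its observed value given its parents.

### 4.1 Lower probabilities with one missing value

For the lower probability, one missing value restores the full complexity of credal inference. The polytree reduction below uses a quadratic function of a subset product, an idea that also appears in de Campos's reduction for the MAP problem [4].

**Theorem 3** *Consider binary classifiers whose only unobserved variable is a uniform root $R$. Deciding whether $\underline{\Pr}(\mathbf h\mid\mathbf e)\le\mu$ for a given rational $\mu$ is*

*(a) $\mathrm{NP}^{\mathrm{PP}}$-complete, even with at most four parents per variable;*

*(b) NP-complete on the polytrees with arcs $R\to E_i\leftarrow H_i$, for $i=1,\dots,k$.*

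**Proof.** Membership follows in both cases by guessing extreme points and performing inference.

(a) We reduce from E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete [13]. The input is a Boolean formula in variables $y\in\{0,1\}^k$ and $z\in\{0,1\}^l$, with gates of fan-in at most two. Let $N(y)$ be the number of $z$ for which $(y,z)$ satisfies the formula, and let $N^*=\max_yN(y)$. The question is whether $N^*\ge w$, where $w=2^{l-1}+1$. Put $L=2^{k+l+2}$.

The hypothesis variables are roots with values $0$ and $1$. There is a switch $H_0$, there are two *literal variables* for each $y_i$, and there is one variable for each $z_j$ and each gate. The hypothesis $\mathbf h$ sets them all to $1$. Evidence variables with likelihoods $0$ and $1$ impose the following constraints, each on at most four variables.

- If $H_0=1$, every other hypothesis variable equals $1$.
- If $H_0=0$, then $R=1$, the two literal variables of each $y_i$ differ, every gate has its correct value, and the output is $1$. The gates read $y_i$ from its first literal variable.

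One further evidence variable has likelihood $1$ for $R=0$ and $L^{-k}$ for $R=1$. Finally, each literal variable shares an observed child with $R$. Its likelihood lies in $[1/L,1]$ if both parents are $1$, and equals $1/L$ otherwise.

Let $T$ be the set of literal variables for which the upper end is chosen. Let $S_y$ be the set of the $k$ literal variables that equal $1$ under $y$. After cancelling common factors,

$$\frac1{\Pr(\mathbf h\mid\mathbf e)}-1=\sum_y\frac{N(y)\,L^{|S_y\cap T|}}{L^k+L^{|T|}}.\tag{5}$$

A summand with $S_y=T$ equals $N(y)/2$. If $S_y\ne T$, then $|S_y\cap T|\le\max(k,|T|)-1$. All such summands together therefore contribute at most $2^{k+l}/L=1/4$. So the maximum of (5) over $T$ lies between $N^*/2$ and $N^*/2+1/4$. Hence $N^*\ge w$ exactly when $\underline{\Pr}(\mathbf h\mid\mathbf e)\le2/(w+2)$.

(b) We reduce from SUBSET PRODUCT, which is NP-complete [8]. Given positive integers $z_1,\dots,z_k$ and $w$, it asks whether some subset of the $z_i$ has product $w$. We may assume $w\le\prod_iz_i$. After appending one more number, equal to $1$, we have $C:=\prod_i(1+z_i)>2w$. Put $\mu=2w/C$ and $a=w^2/(1-\mu)$.

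Let $1/\lambda$ be the largest of $a$ and the numbers $z_i^2$, and set

$$\Pr(e_i\mid h_ir)\in[\lambda,\lambda z_i^2],\qquad\Pr(e_i\mid\bar h_ir)=\lambda z_i,\qquad\Pr(e_i\mid\bar h_i\bar r)=0.$$

Let $\Pr(e_i\mid h_i\bar r)$ be $\lambda a$ for $i=1$, and $\lambda$ otherwise.

Let $Z$ be the product of those $z_i$ for which the upper end is chosen. Since $z_i^2+z_i=z_i(1+z_i)$, we find

$$\Pr(\mathbf h\mid\mathbf e)=\frac{a+Z^2}{a+CZ}=\mu+\frac{(Z-w)^2}{a+CZ}.$$

So $\underline{\Pr}(\mathbf h\mid\mathbf e)\le\mu$ exactly when $Z=w$ is attainable. □

On the polytrees of part (b), the upper probability takes polynomial time by Theorem 1. Part (b) also limits the extension of the 2U algorithm [7] anticipated in [1]. Unless P = NP, no polynomial-time extension covers lower probabilities of arbitrary joint hypotheses, even with a single unobserved variable.

### 4.2 Upper probabilities with two missing values

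Theorem 1 places no restriction on the credal sets of a single unobserved binary variable. Two such variables can act as two agents with separate information, as in the team decision problem [20], and this makes the upper probability hard.

**Theorem 4** *Consider binary classifiers with two unobserved variables. Computing $\overline{\Pr}(\mathbf h\mid\mathbf e)$ is NP-hard, even if the network has only $O(\log n)$ variables, so that inference takes polynomial time.*

**Proof.** Given an integer $N\times N$ matrix $C$, it is NP-hard to maximise $s^{\top}Ct$ over $s,t\in\{-1,1\}^N$ [19]. Put $b=\lceil\log_2(N+1)\rceil$ and $L=1+\max|C_{ij}|$.

Two groups of $b$ root hypothesis variables encode numbers $i,j\in\{0,\dots,2^b-1\}$, and $\mathbf h$ encodes $i=j=0$. We extend $C$ by zeros to all these indices. The unobserved variables $R_1$ and $R_2$ take values $\pm1$. Their parents are the first and the second group, respectively, and their credal sets contain all distributions. A single evidence variable has all other variables as parents, with likelihood $(1-C_{ij}r_1r_2/L)/2$.

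At an extreme point, $R_1$ is a function $s_i$ of $i$, and $R_2$ is a function $t_j$ of $j$. All such functions occur, and

$$\Pr(\mathbf h\mid\mathbf e)=\frac1{4^b-s^{\top}Ct/L}.$$

The upper probability therefore determines $\max s^{\top}Ct$. □

Adding irrelevant unobserved variables extends Theorems 3 and 4 to any larger number of missing values. This completes Table 1.

### 4.3 Limits of approximation

The last reduction uses imprecision in the unobserved variables themselves. We now take these variables to be precise, so that $\kappa=1$ and Theorem 2 applies. We first show how to express polynomials of a certain form in networks with easy inference.

**Proposition 3** *Let $U_1,\dots,U_m$ be nonempty subsets of $[d]$, with $m\ge2$, and let $0<\delta\le1$ be rational. For $U\subseteq[d]$ put $X_U=\prod_{i:U_i\subseteq U}x_i$. Consider polynomials*

$$A=\sum_{U\subseteq[d]}a_UX_U\ne0\qquad\text{and}\qquad B=\sum_{S\subseteq[m],\,|S|\le2}c_S\prod_{i\in S}x_i$$

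*with nonnegative rational coefficients. In time polynomial in $2^d$ and the length of these data, one can construct a binary classifier with $d$ unobserved uniform roots whose Bayesian networks correspond to the points $x\in[1,1+\delta]^m$ and satisfy*

$$\Pr(\mathbf h\mid\mathbf e)=\frac{A}{A+B}=\frac12+\frac{A-B}{2(A+B)}.\tag{6}$$

*Inference in this classifier takes time polynomial in its size.*

**Proof.** We use a superimposed code in the manner of Kautz and Singleton [10]. Put $b=\lceil\log_2m\rceil$. Greedily choose $m$ words of length $b$ over 16 letters, any two of which agree in fewer than $b/2$ positions. Each chosen word excludes at most $2^b16^{b/2}=8^b$ of the $16^b$ words, so this succeeds.

Take one root hypothesis variable for each pair of a position and a letter, and let $\mathbf h$ set all $16b$ of them to $1$. Let $N_i$ be the set of the $b$ variables that spell word $i$. For $|S|\le2$, let $\mathbf h_S$ set exactly the variables in $\bigcup_{i\in S}N_i$ to $1$. By the choice of words, $\mathbf h_S$ sets all of $N_i$ to $1$ exactly when $i\in S$. In particular, the $\mathbf h_S$ are distinct. They also differ from $\mathbf h$, having at most $2b$ ones.

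The unobserved roots are $R_1,\dots,R_d$. Let $\mathbf r_U$ set exactly the $R_j$ with $j\in U$ to $1$. For each $i$, add an evidence variable whose parents are $N_i$ and the $R_j$ with $j\in U_i$. Its likelihood is $x_i/2\in[1/2,(1+\delta)/2]$ if all its parents are $1$, and $1/2$ otherwise.

A last evidence variable has all roots as parents. Up to one common positive factor, its likelihood is $a_U$ at $\mathbf h\mathbf r_U$, is $c_S$ at $\mathbf h_S\mathbf r_{[d]}$, and is $0$ elsewhere. Then $\Pr(\mathbf{he})$ and $\Pr(\mathbf e)$ are the same multiple of $A$ and $A+B$, respectively. The roots have only $2^{16b+d}=O(m^{16}2^d)$ joint values, which gives both time bounds. □

Our final theorem shows that the exponent in Theorem 2 is nearly optimal, and that the scheme has no counterpart for lower probabilities. The idea in part (a) is that $d$ missing values can activate $\binom d{\lfloor d/2\rfloor}$ groups of parameters either one at a time or all together. Each group can then be made to select a vertex of a graph.

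**Theorem 5** *Consider binary classifiers whose $d$ unobserved variables are uniform roots. The following hold even if each inference counts as one step.*

*(a) Under ETH, there is no computable $f$ such that $\overline{\Pr}(\mathbf h\mid\mathbf e)$ can be approximated within additive error $\varepsilon$ in $f(d)\,(n/\varepsilon)^{o(2^d/\sqrt d)}$ steps.*

*(b) Unless P = NP, $\underline{\Pr}(\mathbf h\mid\mathbf e)$ cannot be approximated within additive error $\varepsilon$ in $\mathrm{poly}(n/\varepsilon)$ steps, even for $d=1$.*

**Proof.** Both parts use Proposition 3, so inferences can be simulated in polynomial time. Write $x_i=1+\delta\xi_i$. The extreme points then correspond to $\xi\in\{0,1\}^m$. For $I\subseteq[m]$ define

$$\mathrm{Rem}(I)=\prod_{i\in I}x_i-1-\delta\sum_{i\in I}\xi_i-\delta^2\sum_{i<j\text{ in }I}\xi_i\xi_j.$$

This collects the terms of the product that have degree at least three in $\xi$. If $m\delta\le1$, then at every extreme point

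$$0\le\mathrm{Rem}([m])\le\sum_{j\ge3}\frac{(m\delta)^j}{j!}\le(m\delta)^3.\tag{7}$$

(a) Under ETH, the existence of a $k$-clique in a graph on the vertices $0,\dots,M$ cannot be decided in time $f(k)M^{o(k)}$ for any computable $f$ [6]. We may assume $2\le k\le M$. Let $d$ be minimal with $\binom d{\lfloor d/2\rfloor}\ge k$. Then $d\ge2$ and $2^d/\sqrt d=\Theta(k)$.

Choose distinct sets $V_1,\dots,V_k\subseteq[d]$ of size $\lfloor d/2\rfloor$. Take $m=kM$ parameters, in groups $I_a=\{(a,v):1\le v\le M\}$, and put $U_i=V_a$ for $i\in I_a$. No $V_a$ contains another. So $X_{V_a}$ is the product of the parameters in $I_a$, while $X_{[d]}$ is the product of all parameters and $X_\emptyset=1$.

*Encoding cliques.* With the conventions $\xi_{a,0}=1$ and $\xi_{a,M+1}=0$, define

$$\Gamma=\sum_a\ \sum_{1\le v<w\le M}(1-\xi_{a,v})\,\xi_{a,w},$$

$$g=\sum_{a<b}\ \sum_{(v,w)}(\xi_{a,v}-\xi_{a,v+1})(\xi_{b,w}-\xi_{b,w+1}).$$

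In $g$, the pair $(v,w)$ ranges over the ordered pairs of equal or nonadjacent vertices. The polynomial $g$ is multilinear, and the absolute values of its coefficients sum to at most $W=4k^2(M+1)^2$. Put $\beta=2mW$ and $\Psi=g+\beta\Gamma$.

Consider an extreme point. If $\Gamma\ne0$, then $\Psi\ge\beta-W\ge1$. If $\Gamma=0$, each group consists of some number $v_a$ of ones followed by zeros. In that case $g$ counts the pairs $a<b$ for which $v_a$ and $v_b$ are equal or nonadjacent. So the minimum of $\Psi$ is $0$ if there is a $k$-clique, and at least $1$ otherwise.

Now put $\delta=1/(4(\beta+W)m^3)$ and

$$G=\delta^2\bigl(\tfrac12-\Psi\bigr)+\beta\sum_a\mathrm{Rem}(I_a)+W\,\mathrm{Rem}([m]).$$

The groups are disjoint, so $0\le\sum_a\mathrm{Rem}(I_a)\le\mathrm{Rem}([m])$ at extreme points. By (7), the last two summands of $G$ together lie in $[0,\delta^2/4]$. Hence the maximum of $G$ over the extreme points is at least $\delta^2/2$ if there is a $k$-clique, and at most $-\delta^2/4$ otherwise.

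*Realising $G$.* The quadratic terms of $-\delta^2\beta\Gamma$ cancel against those subtracted in $\beta\,\mathrm{Rem}(I_a)$. Let $g_i$ and $g_{ij}$ be the linear and quadratic coefficients of $g$. Then

$$G=\beta\sum_aX_{V_a}+WX_{[d]}-\sum_{i<j}(W+g_{ij})(x_i-1)(x_j-1)-\sum_i\gamma_i(x_i-1)+\text{constant},$$

where, for $i=(a,v)$,

$$\gamma_i=\beta+\beta\delta(v-1)+W+\delta g_i\ \ge\ \beta.$$

On expanding the two subtracted sums, $x_ix_j$ is subtracted with coefficient $c_{\{i,j\}}=W+g_{ij}\in[0,2W]$. Likewise, $x_i$ is subtracted with coefficient

$$c_{\{i\}}=\gamma_i-\sum_{j\ne i}c_{\{i,j\}}\ \ge\ \beta-2mW=0.$$

The resulting constant goes into $a_\emptyset$ or $c_\emptyset$, according to its sign. Thus $G=A-B$, with $A$ and $B$ as in Proposition 3.

All coefficients are bounded by a polynomial in $m$, and $(1+\delta)^m\le e$. So $A+B$ is polynomially bounded as well. By (6), the upper probability lies above or below $1/2$ by at least $1/\mathrm{poly}(m)$, according to whether a $k$-clique exists. Since $m\le M^2$ and $2^d=O(k^2)$, both $n$ and the required $1/\varepsilon$ are bounded by a fixed polynomial in $M$. An algorithm as in (a) would therefore contradict ETH.

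(b) We reduce from the problem of deciding whether a graph on the vertices $[m]$ has a $k$-clique, with $k\le m$ part of the input. Put $U_i=\{1\}$ for all $i$, and let $\beta=2m^2$ and $\delta=1/(4\beta m^3)$. Define

$$\Psi=\frac\beta2\Bigl(2\sum_{i<j}\xi_i\xi_j-(2k-1)\sum_i\xi_i+k^2\Bigr)+\binom k2-\sum_{\text{edges }ij}\xi_i\xi_j.$$

At extreme points the bracket equals $(\sum_i\xi_i-k)^2$. So $\Psi=0$ if $\xi$ indicates a $k$-clique, and $\Psi\ge1$ otherwise.

Put $G=\delta^2(\Psi-\frac12)+\beta\,\mathrm{Rem}([m])$. By (7), the minimum of $G$ over the extreme points is at most $-\delta^2/4$ if there is a $k$-clique, and at least $\delta^2/2$ otherwise. Moreover,

$$G=\beta X_{\{1\}}-\sum_{\text{edges }ij}(x_i-1)(x_j-1)-\beta\bigl(1+\delta(k-\tfrac12)\bigr)\sum_i(x_i-1)+\text{constant}.$$

Since $\beta$ exceeds every vertex degree, this has the form $A-B$ of Proposition 3, with polynomially bounded coefficients. By (6), the lower probability lies below or above $1/2$ by at least $1/\mathrm{poly}(m)$, according to whether a $k$-clique exists. □

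For the networks of part (a), Theorem 2 gives the exponent $O(2^d)$. The two bounds on the exponent thus differ by a factor $O(\sqrt d)$. Part (a) applies to exact algorithms too, so under ETH no algorithm for the upper probability runs in $f(d)\,\mathrm{poly}(n)$ steps.

## 5 CONCLUSIONS AND FUTURE WORK

With full evidence, each posterior bound of a classifier comes from one Bayesian network that can be written down in advance. We determined how much of this reduction survives missing values in binary networks. Unless P = NP, an exact polynomial-time reduction to Bayesian network inference tolerates no missing value for the lower probability, and exactly one for the upper probability. When the unobserved variables are precise, the upper probability remains approximable for any fixed number of them. Under ETH, the exponent of the running time must grow exponentially with that number.

We leave two questions open. The first is whether the upper probability can be computed exactly with polynomially many inferences for each fixed number $d\ge2$ of unobserved binary variables with *precise* distributions. Theorem 4 does not cover this case, and Theorem 5 only constrains the degree of the polynomial. The second is whether the optimal exponent for approximation has order $2^d$, order $2^d/\sqrt d$, or lies in between. For practical use, it would also be valuable to replace the ellipsoid method behind Proposition 2 by a combinatorial algorithm.
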